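# A Short Proof that Size Regularized Cut is NP-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Chen, Zhang, and Ji that minimizing size regularized cut (SRcut) is NP-complete. The proof is one identity: on the complement of a graph, SRcut with unit parameters is the negative of the cut size in the graph itself. It needs no balance argument and no estimate, and after scaling it applies to every fixed positive rational value of the regularization parameter. The two numbered theorems of the original paper, on size ratio monotonicity and on graph bisection, are also proved in full, in a few lines each.

## 1 Introduction

Graph-based clustering looks for a partition with little similarity between its parts. Since the cheapest cut often removes only a few vertices, most cost functions also reward balance. Chen, Zhang, and Ji [2] introduced an additive reward, proportional to the product of the two cluster sizes, and called the resulting cost size regularized cut. Their main theoretical result is that minimizing it is NP-complete.

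Their proof passes through graph bisection. It introduces the minimum cut for every possible cluster size and compares consecutive minima, showing that a large regularization parameter forces balance. The hardness of bisection is quoted. Its classical proof, by Garey et al. [3], starts from maximum cut, pads the graph with isolated vertices, and takes the complement. The whole route thus creates a balance constraint in one reduction and removes it in the next.

Several authors have studied the same cost under other names. With unit vertex weights and parameter $1/2$ it is equivalent to two-cluster editing. Shamir et al. [11] proved that problem NP-complete, and Giotis and Guruswami [4] reduced bisection to it by enlarging vertices to cliques. Chehreghani [1] interpreted the regularization as a shift of all pairwise similarities and referred to correlation clustering for hardness. Lucas [7] described an Ising form of number partitioning that amounts to SRcut without edges. This also gives hardness, but it needs large vertex weights, whereas the result of [2] holds for unit weights.

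The closest work is that of Gleich et al. [5, Theorem 3], who reduced Min Uncut to two-cluster LambdaCC, which is SRcut plus a constant. They complement the graph and choose the parameter $m/(m+1)$, where $m$ is the number of edges of the complement. They then set aside the bipartite case and compare the two objectives within a factor of two, in order to obtain conditional hardness of approximation.

In this paper, we keep only the complementation step of [3, 5] and take the parameter to be exactly $1$. The regularization term then cancels every edge of the complement, and the reduction becomes an identity. This proof, in Section 4, depends only on the definition of SRcut. Sections 3 and 5 prove Theorems 3.1 and 4.2 of [2] separately.

## 2 Size regularized cut

Let $\mathcal V$ be a set of $N$ vertices, $\mathbf W$ a symmetric nonnegative affinity matrix, and $\boldsymbol\beta$ a nonzero vector of nonnegative vertex weights. Write $\mathbf e$ for the all-ones vector. For a partition $(\mathcal V_1,\mathcal V_2)$ of $\mathcal V$, put

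$$\mathrm{cut}(\mathcal V_1,\mathcal V_2)=\sum_{i\in\mathcal V_1,\,j\in\mathcal V_2}\mathbf W_{ij},\qquad |\mathcal V_k|_{\boldsymbol\beta}=\sum_{i\in\mathcal V_k}\beta_i .$$

As in [2], a part may be empty. For a parameter $\alpha\ge0$, the cost function is

$$\mathrm{SRcut}(\mathcal V_1,\mathcal V_2)=\mathrm{cut}(\mathcal V_1,\mathcal V_2)-\alpha|\mathcal V_1|_{\boldsymbol\beta}|\mathcal V_2|_{\boldsymbol\beta}
=\sum_{i\in\mathcal V_1,\,j\in\mathcal V_2}(\mathbf W_{ij}-\alpha\beta_i\beta_j). \tag{1}$$

The second form comes from expanding the product. It appears in matrix notation in [2, Section 5], where it is used for a spectral relaxation.

## 3 Size ratio monotonicity

The size ratio $r\in[0,1]$ of a partition is the smaller of $|\mathcal V_1|_{\boldsymbol\beta}$ and $|\mathcal V_2|_{\boldsymbol\beta}$ divided by the larger. The following theorem is proved in [2] by sorting all possible values of the regularization term. The textbook argument for penalty methods [8] makes this unnecessary.

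**Theorem 3.1 (Size Ratio Monotonicity)** *Let $\alpha_1>\alpha_2\ge0$. For $i=1,2$, take any partition minimizing SRcut at $\alpha=\alpha_i$, and let $r_i$ be its size ratio. Then $r_1\ge r_2$.*

**Proof:** Let $c_i$ be the cut size of the $i$th partition and $p_i$ the product of its two weighted sizes. By optimality,

$$c_1-\alpha_1p_1\le c_2-\alpha_1p_2,\qquad c_2-\alpha_2p_2\le c_1-\alpha_2p_1 .$$

Adding gives $(\alpha_1-\alpha_2)(p_1-p_2)\ge0$, so $p_1\ge p_2$. Now $p_i=|\mathcal V|_{\boldsymbol\beta}^2\,r_i/(1+r_i)^2$, and $r/(1+r)^2$ is strictly increasing on $[0,1]$. Hence $r_1\ge r_2$. $\square$

## 4 Size regularized cut and maximum cut

The SRcut decision problem takes rational $\mathbf W$, $\boldsymbol\beta$, $\alpha$, and $c$, and asks whether some partition has $\mathrm{SRcut}<c$. It belongs to NP, since (1) can be evaluated in polynomial time. We reduce from the following problem, which Garey et al. [3] proved NP-complete.

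**Definition 4.1 (Maximum Cut)** *For a simple unweighted graph $H$, let $\mathrm{cut}_H(\mathcal V_1,\mathcal V_2)$ count the edges between $\mathcal V_1$ and $\mathcal V_2$. Given $H$ and a positive integer $k$, decide whether some partition of the vertices has $\mathrm{cut}_H\ge k$.*

**Theorem 4.2 (NP-Completeness of SRcut)** *The SRcut decision problem is NP-complete. It remains so for every fixed rational $\alpha>0$, with $\boldsymbol\beta=\mathbf e$ and all affinities in $\{0,\alpha\}$. In particular, it is NP-complete when $\alpha=1$, $\boldsymbol\beta=\mathbf e$, and $\mathbf W$ is the adjacency matrix of a simple graph.*

**Proof:** Given $H$ and $k$, take $\boldsymbol\beta=\mathbf e$ and let $\mathbf W$ be $\alpha$ times the adjacency matrix of the complement of $H$. The term $\mathbf W_{ij}-\alpha$ in (1) is $-\alpha$ if $ij$ is an edge of $H$, and $0$ otherwise. Thus every partition satisfies

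$$\mathrm{SRcut}(\mathcal V_1,\mathcal V_2)=-\alpha\,\mathrm{cut}_H(\mathcal V_1,\mathcal V_2). \tag{2}$$

So $\mathrm{cut}_H\ge k$ if and only if $\mathrm{SRcut}<-\alpha(k-1)$. $\square$

No work has been moved into the citation, because maximum cut is already the starting point for the hardness of bisection in [3]. One can also avoid quoting the hardness of any cut problem, by a folklore gadget that we include for completeness. It starts from the following NP-complete problem [6, 10]: given $m$ triples of elements, with repetitions allowed, can the elements be colored with two colors so that no triple is monochromatic?

Let $H$ have one vertex per element. For each triple $(x_1,x_2,x_3)$, add a new triangle $t_1t_2t_3$ and the three edges $t_ix_i$. This graph is simple. A two-coloring cuts two edges of a triangle that is not monochromatic, and none of a triangle that is. Hence it cuts at least $5m$ edges exactly when every $t_i$ has the color opposite to $x_i$ and no triangle is monochromatic. Such a coloring exists exactly when the elements can be colored with no monochromatic triple.

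## 5 Size regularized cut and graph bisection

The equivalence with bisection is no longer needed for hardness, but it is of independent interest. Call a partition a *bisection* if the cardinalities of its parts differ by at most one. For even $N$, this is the definition in [2].

The proof moves one vertex. That move is implicit in the inequality between consecutive minima in [2], and it is used to estimate penalty weights in [7, 9]. Applied directly to an unbalanced partition, it requires no auxiliary minima.

**Theorem 5.1 (Reduction of Graph Bisection to SRcut)** *Let $\boldsymbol\beta=\mathbf e$ and $\alpha>d^*=\max_i\sum_j\mathbf W_{ij}$. The partitions minimizing SRcut are exactly the bisections of minimum cut size.*

**Proof:** If a partition is not a bisection, label its parts so that $|\mathcal V_2|\ge|\mathcal V_1|+2$, and move any vertex from $\mathcal V_2$ to $\mathcal V_1$. The cut grows by at most $d^*$, while the product of the sizes grows by $|\mathcal V_2|-|\mathcal V_1|-1\ge1$. So SRcut falls by at least $\alpha-d^*>0$. Every minimizer is therefore a bisection. On bisections, SRcut is the cut size minus the constant $\alpha\lfloor N^2/4\rfloor$, and the claim follows. $\square$

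## 6 Conclusions

We proved the NP-completeness of SRcut from identity (2), retaining the restriction to unweighted graphs and unit vertex weights. Compared with the route through [3] and [2], the proof drops the padding, the bisection problem, the degree threshold, and the comparison of cluster sizes. Compared with [5], it drops the instance-dependent parameter, the exceptional case, and the error estimate. Complementation itself is classical, and the simplification lies in choosing the parameter at which the cancellation is exact. Sections 3 and 5 shorten the corresponding proofs of [2] by standard arguments, for which we claim no novelty.
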